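# THE CLOSED CONVEX SETS THAT ADMIT THE CLOSURE CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gowda and Teboulle showed by an example that Fenchel–Rockafellar duality can fail when zero is only required to lie in the relative interior of the *closure* of $\operatorname{dom} g-A\operatorname{dom} f$. We determine the closed convex sets $C$ for which this condition does give strong duality whenever one of the sets $\operatorname{dom} g$, $A\operatorname{dom} f$ equals $C$ and the other is closed. In an arbitrary Banach space these sets are characterized by a test on cones and by a dual criterion, and every other closed convex set carries a problem with an infinite duality gap. In a reflexive space they are exactly the bounded sets and the sets with a closed affine hull of finite codimension and a nonempty relative interior. In weakly compactly generated spaces we give a geometric description and prove that this dichotomy holds only if the space is reflexive.

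**Key words.** constraint qualifications, Fenchel duality, relative interior, barrier cone, reflexivity

**AMS subject classifications.** 90C25, 90C48, 49N15, 46B10, 52A07

## 1. Introduction.

The usual constraint qualifications for minimizing $f(x)+g(Ax)$ over a Banach space require zero to be an interior point, in a suitable sense, of $\operatorname{dom} g-A\operatorname{dom} f$; see [3], [16], [17], [19]. To verify them one must solve perturbed constraints exactly. It is easier to solve them approximately, that is, to show that zero is a relative interior point of the closure of this set. Gowda and Teboulle [10, (3.5)] considered this weaker condition and rejected it: in their Example 3.3 both domains are closed subspaces of $l_2$ and the duality gap is infinite. We ask which constraint sets are responsible for this failure. Call a closed convex set *admissible* if the weaker condition gives strong duality whenever it is one of the sets $\operatorname{dom} g$, $A\operatorname{dom} f$ and the other set is closed.

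Two admissible classes come from known arguments. The first consists of the bounded sets, which are handled by convex series [13]. The second consists of the sets with a closed affine hull of finite codimension and a nonempty relative interior, which are studied in [4]. We characterize admissibility in every Banach space. We then show that in a reflexive space there are no further admissible sets, whereas every nonreflexive weakly compactly generated space contains a third kind. The sets of the third kind contain no half-line. They acquire relative interior points in the bidual, along every direction in which they recede there.

The closest earlier result that we know is the converse to the Eidelheit theorem of Ernst and Théra [7]. It states that an unbounded closed convex subset of a *Hilbert* space can be separated from every disjoint closed convex set if and only if it belongs to the second class above. We obtain this in every reflexive space, and in a stronger form: the set that cannot be separated may be taken to be a translate of a cone whose difference with the given set is dense. The same authors [8] proved that the core condition is, in a certain sense, necessary for the conjugate sum formula. Sufficient conditions using quasi-relative interiors, which also involve the epigraphs of the functions, are given in [5], [6].

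Section 2 fixes the setting and collects two elementary facts. Section 3 contains the characterization, first for arbitrary Banach spaces and then for weakly compactly generated ones, together with examples.

## 2. The closure constraint qualification.

Throughout, $X$ and $Y$ are real Banach spaces, $A:X\to Y$ is continuous and linear, and $f$ on $X$ and $g$ on $Y$ are proper lower semicontinuous convex functions. The primal and dual problems are

$$\text{(P)}\quad \inf_{x\in X}\{f(x)+g(Ax)\},\qquad\qquad \text{(D)}\quad \sup_{y^*\in Y^*}\{-g^*(y^*)-f^*(-A^*y^*)\}.$$

For a convex set $E$, $\operatorname{ri}E$ is its interior relative to its closed affine hull. The set $\operatorname{sqri}E$ consists of those $y\in E$ for which $\operatorname{cone}(E-y)$ is a closed subspace. We use the following theorem of Rockafellar, Robinson, and Attouch and Brezis, in the form given in [10, Thm. 3.5 and Prop. 3.4].

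THEOREM 2.1. *If* $0\in\operatorname{sqri}(\operatorname{dom}g-A\operatorname{dom}f)$, *then* $\inf(\mathrm P)=\max(\mathrm D)$.

A closed convex absorbing subset of a Banach space is a neighborhood of zero. Hence

$$\operatorname{sqri}E\subset\operatorname{ri}\overline E, \tag{2.1}$$

and the hypothesis of Theorem 2.1 implies the *closure constraint qualification*

$$0\in\operatorname{ri}\overline{(\operatorname{dom}g-A\operatorname{dom}f)}. \tag{CL}$$

DEFINITION 2.1. A nonempty closed convex set $C\subset Y$ is *admissible* if (CL) implies $\inf(\mathrm P)=\max(\mathrm D)$ for all $X,A,f,g$ such that one of the sets $\operatorname{dom}g$, $A\operatorname{dom}f$ equals $C$ and the other is closed.

Some restriction on the other set is natural. For example, $g(y)=\sum ny_n^2$ has a dense proper domain in $l_2$, so that (CL) does not even imply feasibility when $\operatorname{dom}f$ is a point.

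We write $B_Z$ for the closed unit ball of a space $Z$, and $B=B_Y$. For a nonempty closed convex set $C\subset Y$ put $C_n=C\cap nB$ and

$$\sigma_C(u)=\sup_{y\in C}u(y),\qquad \operatorname{bar}C=\{u\in Y^*:\sigma_C(u)<\infty\}.$$

Let $\widetilde C$ be the weak* closure of $C$ in $Y^{**}$. Its recession cone is

$$C^\infty=\{r\in Y^{**}: r(u)\le0\ \text{ for all }u\in\operatorname{bar}C\}.$$

If $C$ meets the interior of $nB$, the formula for the conjugate of a sum gives

$$\sigma_{C_n}(w)=\min_{u\in Y^*}\{\sigma_C(u)+n\|w-u\|\}. \tag{2.2}$$

The next proposition is a standard convex series argument; compare [13]. Sets whose barrier cone has an interior point are studied in [1].

PROPOSITION 2.1. *Let $C,D$ be closed convex subsets of a closed subspace $M\subset Y$. Then $C-D$ is a neighborhood of zero in $M$ under each of the following conditions:*

(a) $\delta B_M\subset\overline{C_n-D_n}$ *for some $n$ and some $\delta>0$.*

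(b) $\delta B_M\subset\overline{C-D}$ *for some $\delta>0$, and $\operatorname{int}\operatorname{bar}C$ meets $-\operatorname{bar}D$.*

*Proof.* (a) Let $y\in(\delta/2)B_M$. Choose $c_1\in C_n$ and $d_1\in D_n$ with $2y-(c_1-d_1)\in(\delta/2)B_M$, and repeat with this remainder in place of $y$. We obtain $y=\sum2^{-k}c_k-\sum2^{-k}d_k\in C_n-D_n$.

(b) Let $u$ belong to both sets. The lower semicontinuous convex function $\sigma_C$ is bounded above near $u$. Thus there are $\alpha,\rho>0$ with $u(c)+\rho\|c\|\le\alpha$ on $C$ and $u(d)\ge-\alpha$ on $D$. If $\|c-d\|\le\delta+1$, then $\rho\|c\|\le2\alpha+(\delta+1)\|u\|$. Therefore (a) holds for large $n$. □

DEFINITION 2.2. A convex subset of a Banach space is *thick* if its affine hull is closed and of finite codimension and its relative interior is nonempty.

The closed thick sets are the compactly epi-Lipschitzian closed convex sets of Borwein, Lucet, and Mordukhovich [4]. We need the following case of their result and include a proof.

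PROPOSITION 2.2. *Let $Q$ be a closed convex subset of a Banach space $Z$, and let $G$ be a bounded subset of a finite-dimensional subspace. If $Q+G$ has an interior point, then $Q$ is thick.*

*Proof.* After translations, $0\in Q$ and $\delta B_Z\subset Q+G$. The space $L=\operatorname{span}Q$ has finite codimension. It is the range of the natural operator $l_1(Q\cap B_Z)\to Z$, so it is closed. With $G_0=G\cap L$ we have $\delta B_L\subset Q+G_0$. The set $G_0$ lies in the span of finitely many points $q_1,\dots,q_m\in Q$. If $q$ is the barycenter of $0,q_1,\dots,q_m$, then $q+tG_0\subset Q$ for some $t>0$. Hence $q+t\delta B_L\subset Q+tQ=(1+t)Q$. □

## 3. Characterization of admissible sets.

We first obtain a dual criterion that is valid in every Banach space. We then translate it into geometric terms when $Y$ is weakly compactly generated.

### 3.1. $Y$ is an arbitrary Banach space.

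DEFINITION 3.1. A sequence $(u_n)$ of norm-one functionals is *singular* for $C$ if $\sigma_C(u_n)\to0$ and there are positive numbers $\varepsilon_n\to0$ such that

$$Y_0=\{y\in Y: u_n(y)\ge-\varepsilon_n\text{ for all large }n\}$$

is dense in $Y$.

For such a sequence, $\liminf u_n(y)\ge0$ holds on a dense set and therefore on all of $Y$. Applying this to $\pm y$, we see that $u_n\to0$ weak*. It follows that the notion is unchanged when $C$ is translated. Subsequences of singular sequences are singular, and we always discard the finitely many terms that lie outside $\operatorname{bar}C$.

To produce singular sequences we use cones generated by weak* null sequences that are not weakly null. Similar sets are familiar tests for reflexivity; compare [14]. After passing to a subsequence and multiplying by a scalar, such a sequence $(h_n)$ satisfies

$$\|h_n\|\le1,\qquad h_n\to0\ \text{weak}^*,\qquad r_0(h_n)\ge2\gamma\quad(n\ge1) \tag{3.1}$$

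for some $r_0\in B_{Y^{**}}$ and $\gamma>0$.

PROPOSITION 3.1. *Assume* (3.1), *and let $H_k=\{y:h_n(y)\ge0\text{ for all }n\ge k\}$. The functionals that are nonnegative on $H_k$ form the cone*

$$\Gamma_k=\Big\{\sum_{n\ge k}a_nh_n: a\in l_1^+\Big\}.$$

*Moreover, $\bigcup_kH_k$ is dense in $Y$.*

*Proof.* For $a\in l_1^+$ we have

$$2\gamma\sum a_n\le\Big\|\sum a_nh_n\Big\|\le\sum a_n.$$

The map $a\mapsto\sum a_nh_n$ is the adjoint of an operator from $Y$ into $c_0$. Consequently $\Gamma_k$ meets each closed ball about zero in a weak* compact set. By the Krein–Šmulian theorem $\Gamma_k$ is weak* closed, and the first assertion follows from the bipolar theorem.

If $u$ lies in every $\Gamma_k$, then $2\gamma|u(y)|\le\|u\|\sup_{n\ge k}|h_n(y)|$ for all $k$ and $y$, so $u=0$. The convex cone $\bigcup H_k$ is therefore dense. □

PROPOSITION 3.2. *If $C$ lies in a closed subspace $N$ of infinite codimension, then $C$ has a singular sequence in $N^\perp$.*

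*Proof.* Passing to $Y/N$, we may assume that $C=N=\{0\}$ and $\dim Y=\infty$. Suppose first that $Y$ has an infinite-dimensional separable quotient $Y/Y_1$. Choose $(y_j)$ with dense image in this quotient, and norm-one functionals $u_n$ that vanish on $Y_1$ and on $y_1,\dots,y_n$. Then $(u_n)$ is singular.

Suppose now that there is no such quotient. Then $Y$ is not reflexive, since otherwise a separable infinite-dimensional closed subspace of $Y^*$ would be the dual of such a quotient. Also, $Y^*$ does not contain $l_1$, because a space whose dual contains $l_1$ has a quotient isomorphic to $c_0$ or $l_2$ (see [12], [15]). By Rosenthal's theorem [18], every bounded sequence in $Y^*$ has a weakly Cauchy subsequence. As $Y^*$ is not reflexive, some weakly Cauchy sequence is not weakly convergent. Subtracting its weak* limit, we obtain (3.1). By Proposition 3.1, $(h_n/\|h_n\|)$ is singular. □

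Our criterion is the following condition on $C$.

> (N) Either $C$ has no singular sequence, or $\operatorname{int}\operatorname{bar}C\ne\emptyset$ and there is no pair consisting of a singular sequence $(u_n)$ and a nonzero $r\in C^\infty$ with $r(u_n)\to0$.

Every set that violates (N) carries a problem with the same optimal values as Example 3.3 of [10].

PROPOSITION 3.3. *Let $C$ be a closed convex set containing zero for which* (N) *fails. There is a lower semicontinuous sublinear function $g$ whose domain is a closed convex cone $K$, such that $K-C$ is dense in $Y$ and, for $X=Y$, $A=I$ and $f$ the indicator function of $C$,*

$$\inf(\mathrm P)=0,\qquad\sup(\mathrm D)=-\infty.$$

*Proof. Step* 1. We find a singular sequence $(u_j)$, nonnegative numbers $\eta_j\to0$, and $\phi\in Y^*$ such that, for finitely supported $a$,

$$a_j\ge0,\quad\sum a_j\eta_j\le1\quad\Longrightarrow\quad\phi+\sum a_ju_j\notin\operatorname{bar}C. \tag{3.2}$$

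If $r(u_j)\to0$ for some singular sequence and some nonzero $r\in C^\infty$, take $\eta_j=|r(u_j)|$ and choose $\phi$ with $r(\phi)=2$. Then $r(\phi+\sum a_ju_j)\ge1$, which gives (3.2).

Suppose there is no such pair. Since (N) fails, there is a singular sequence $(u_j)$, and $\operatorname{bar}C$ has empty interior. The span of $\operatorname{bar}C$ is dense in $Y^*$, because a nonzero $r$ annihilating it would belong to $C^\infty$ and would vanish on $(u_j)$. We claim that

$$\operatorname{bar}C+\operatorname{span}\{u_j:j\ge1\}\ne Y^*.$$

Otherwise put $Q=\{\sigma_C\le1\}$ and $E_m=\operatorname{span}\{u_1,\dots,u_m\}$. The closed sets $m(Q+B_{E_m})$ cover $Y^*$, so one of them has an interior point. By Proposition 2.2, $Q$ is thick. Its span is dense, so $Q$ has an interior point, a contradiction. Now take $\phi$ outside the displayed sum and $\eta_j=0$.

*Step* 2. Let $\varepsilon_j$ and $Y_0$ be as in Definition 3.1, and put $\tau_n=32^{-n}$. We choose inductively terms $v_n=u_{j_n}$ of a subsequence and points $z_n\in B$, $x_n\in C$ such that

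(i) $\varepsilon_{j_n}$, $\eta_{j_n}$ and $\sigma_C(v_n)$ are at most $\tau_n$;

(ii) $|v_n(x_k)|\le\tau_n$ and $|v_n(z_k)|\le\tau_n$ for $k<n$;

(iii) $v_n(z_n)\ge5/6$;

(iv) $\phi(x_n)\ge n$, and $(\phi+v_k/\tau_k)(x_n)\ge n$ for $k\le n$.

Conditions (i) and (ii) hold if $j_n$ is large, and (iii) is possible because $\|v_n\|=1$. Suppose that no point of $C$ satisfies (iv). Then the image of $C$ under $(\phi,\phi+v_1/\tau_1,\dots,\phi+v_n/\tau_n)$ misses $[n,\infty)^{n+1}$. Separation in $\mathbb R^{n+1}$ gives a convex combination of these $n+1$ functionals that is bounded above on $C$. In view of (i), this contradicts (3.2).

From (ii) and (iv),

$$v_n(x_k)\ge-\tau_n\phi(x_k)\qquad\text{for all }n,k\ge1. \tag{3.3}$$

Put $z=\sum_{k\ge1}4^{-k}z_k$. From (ii) and (iii),

$$v_n(z)\ge\tfrac56\,4^{-n}-\tfrac13\tau_n-\tfrac13\,4^{-n}\ge4^{-n-1}. \tag{3.4}$$

*Step* 3. Define

$$K=\{y:8^nv_n(y)+\phi(y)\ge0\text{ for all }n\ge1\},$$

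$$g(y)=\sup_{n\ge1}\{-8^nv_n(y)-2^{-n}\phi(y)\}\quad(y\in K),\qquad g(y)=+\infty\quad(y\notin K).$$

The cone $K$ is closed and convex, and $g$ is lower semicontinuous and sublinear. On $K$ we have $g\le2|\phi|$, so $\operatorname{dom}g=K$. For $c\in C$, (i) gives $-8^nv_n(c)\ge-4^{-n}$. Letting $n\to\infty$ yields $g(c)\ge0$. Since $g(0)=0$, we have $\inf(\mathrm P)=0$.

Let $y\in Y_0\cup\{z\}$. By (i) or (3.4), there is $\kappa$ with $8^nv_n(y)\ge-\kappa$ for all $n$. By (3.3),

$$8^nv_n(y+x_k)+\phi(y+x_k)\ge-\kappa+\phi(y)+\tfrac34\phi(x_k)\qquad(n\ge1).$$

Thus $y+x_k\in K$ for large $k$. In particular $Y_0\subset K-C$, and $K-C$ is dense.

Finally, (3.3) and (3.4) give

$$-8^nv_n(z+x_k)-2^{-n}\phi(z+x_k)\le|\phi(z)|-2^{n-2}-2^{-n-1}\phi(x_k)\le|\phi(z)|-\sqrt{k/2},$$

where the last step uses the arithmetic-geometric mean inequality and $\phi(x_k)\ge k$. Hence $g(z+x_k)\to-\infty$. For every $y^*\in Y^*$ and all large $k$,

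$$-g^*(y^*)-f^*(-y^*)\le g(z+x_k)-y^*(z+x_k)+y^*(x_k)=g(z+x_k)-y^*(z).$$

Therefore $\sup(\mathrm D)=-\infty$. □

We can now prove the main result.

THEOREM 3.1. *For a nonempty closed convex subset $C$ of a Banach space $Y$, the following are equivalent:*

(a) *$C$ is admissible.*

(b) *$\operatorname{ri}\overline{(C-D)}=\operatorname{sqri}(C-D)$ for every nonempty closed convex set $D\subset Y$.*

(c) *If $K$ is a closed convex cone and $C-K$ is dense in $Y$, then $C-K=Y$.*

(d) *$C$ satisfies* (N).

*Proof.* (b)⇒(a) follows from Theorem 2.1, and (b)⇒(c) is immediate.

(a)⇒(d) and (c)⇒(d). Suppose that (N) fails. After a translation, $0\in C$. The problem of Proposition 3.3 satisfies (CL) and has a duality gap, so (a) fails. By Theorem 2.1 its cone satisfies $K-C\ne Y$, so (c) fails as well.

(d)⇒(b). One inclusion is (2.1). For the other, translate $D$ so that the point under consideration is zero. Then translate $C$ and $D$ together so that $0\in C$. The closed affine hull $M$ of $C-D$ is a subspace containing $C$ and $D$, and $\delta B_M\subset\overline{C-D}$ for some $\delta>0$. It suffices to prove that $C-D$ is a neighborhood of zero in $M$.

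If $C$ is bounded, Proposition 2.1(b) applies, since zero belongs to both $\operatorname{int}\operatorname{bar}C$ and $-\operatorname{bar}D$. Assume from now on that $C$ is unbounded. By uniform boundedness $\operatorname{bar}C\ne Y^*$, and separation gives

$$\operatorname{int}\operatorname{bar}C\ne\emptyset\quad\Longrightarrow\quad C^\infty\ne\{0\}. \tag{3.5}$$

We claim that the closed linear span of $C$ has finite codimension. If not, Proposition 3.2 gives a singular sequence $(u_n)$ with $\pm u_n\in\operatorname{bar}C$. By (N) and (3.5) there is a nonzero $r\in C^\infty$. But $r(u_n)=0$ for all $n$, contrary to (N).

Thus $Y=M\oplus F$ with $F$ finite-dimensional. Replacing $D$ by the closed convex set $D+F$, we may assume that $M=Y$.

Suppose that $0\notin\operatorname{int}(C-D)$. Fix $d_0\in D$ and consider $n>\|d_0\|$. By Proposition 2.1(a), $\overline{C_n-D_n}$ does not contain $n^{-1}B$. Hence there is $w_n$ with

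$$\|w_n\|=1,\qquad\sigma_{C_n}(w_n)+\sigma_{D_n}(-w_n)\le1/n. \tag{3.6}$$

For each $y$ in the dense set $\operatorname{cone}(D-C)$ there is $\lambda>0$ such that $w_n(y)\ge-\lambda/n$ for all large $n$. In particular, $w_n\to0$ weak*. Since $0\in C$, (3.6) gives

$$0\le\sigma_{C_n}(w_n)\le1/n+w_n(d_0)\to0,\qquad\sigma_{D_n}(-w_n)\le1/n.$$

By (2.2) there are $u_n,v_n\in Y^*$ with

$$\sigma_C(u_n)+n\|w_n-u_n\|\to0,\qquad\sigma_D(-v_n)+n\|w_n-v_n\|\le1/n.$$

As $\sigma_C\ge0$, we get $\sigma_C(u_n)\to0$ and $\|w_n-u_n\|\to0$. As $\sigma_D(-v_n)\ge-\|d_0\|(1+\|w_n-v_n\|)$, we also get $\|w_n-v_n\|\to0$.

Put $u_n'=u_n/\|u_n\|$ and $\varepsilon_n=(1/n+\|u_n'-w_n\|)^{1/2}$. For each $y\in\operatorname{cone}(D-C)$ we have $u_n'(y)\ge-\varepsilon_n$ for all large $n$. Thus $(u_n')$ is singular for $C$, and (N) gives $\operatorname{int}\operatorname{bar}C\ne\emptyset$.

By Proposition 2.1(b), this open convex cone misses $-\operatorname{bar}D$. So there is a nonzero $r\in Y^{**}$ that is nonpositive on $\operatorname{bar}C$ and nonnegative on $-\operatorname{bar}D$. Then $r\in C^\infty$ and $r(u_n)\le0\le r(v_n)$. Since $\|u_n-v_n\|\to0$, it follows that $r(u_n')\to0$. This contradicts (N). □

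The claim about codimension in this proof has the following consequence.

COROLLARY 3.1. *An unbounded closed convex set whose closed affine hull has infinite codimension is not admissible. In particular, no line or half-line in an infinite-dimensional Banach space is admissible.*

### 3.2. $Y$ is weakly compactly generated.

A Banach space is *weakly compactly generated* (WCG) if it is the closed linear span of a weakly compact set. All separable spaces and all reflexive spaces are WCG. We use two standard properties of a WCG space $Y$; see [2].

(W1) In the weak* topology, $B_{Y^*}$ is sequentially compact, and each point in the closure of a subset is the limit of a sequence from that subset.

(W2) If $Y_1$ is the common kernel of countably many elements of $Y^*$, then $Y/Y_1$ is separable.

PROPOSITION 3.4. *Let $Y$ be WCG, let $C\subset Y$ be nonempty, closed and convex, and let $r\in Y^{**}$.*

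(i) *$C$ has no singular sequence if and only if $C$ is thick.*

(ii) *$C$ has no singular sequence with $r(u_n)\to0$ if and only if $\widetilde C$ is thick in $Y^{**}$ and $\operatorname{ri}\widetilde C$ meets $Y+\mathbb Rr$.*

*Proof.* We may assume that $0\in C$. We begin with (ii).

Suppose that $N=\operatorname{span}\widetilde C$ is closed and of finite codimension, and that $p+\rho B_N\subset\widetilde C$ for some $p\in Y+\mathbb Rr$ and $\rho>0$. If $(u_n)$ is singular and $r(u_n)\to0$, then

$$\rho\,\|u_n|_N\|\le\sigma_C(u_n)-p(u_n)\to0.$$

So the distance in $Y^{***}$ from $u_n$ to the finite-dimensional space $N^\perp$ tends to zero. A subsequence of $(u_n)$ therefore converges in norm. This is impossible for a weak* null sequence of norm-one functionals.

Conversely, suppose that there is no such sequence, and put

$$T_n=\{u\in Y^*:\|u\|=1,\ \sigma_C(u)\le1/n,\ |r(u)|\le1/n\}.$$

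We claim that zero lies outside the weak* closure of some $T_n$. Otherwise, by (W1), each $T_n$ contains a weak* null sequence. Let $Y_1$ be the common kernel of all terms of these sequences. By (W2) there is a sequence $(y_j)$ with dense image in $Y/Y_1$. From the $n$th sequence choose $u_n$ with $|u_n(y_j)|\le1/n$ for $j\le n$. Then $(u_n)$ is singular and $r(u_n)\to0$, a contradiction.

Hence there are $n$ and a finite set $\Phi\subset Y$ such that $\max_{y\in\Phi}|u(y)|\ge1$ on $T_n$. With $G=[-r,r]+\operatorname{conv}(\Phi\cup-\Phi)$, it follows that

$$\sigma_C(u)+\max_{q\in G}q(u)\ge\|u\|/n\qquad(u\in Y^*). \tag{3.7}$$

The set $\widetilde C+G$ is convex and weak* closed, so it contains $n^{-1}B_{Y^{**}}$. By Proposition 2.2, $\widetilde C$ is thick. Take $p\in\operatorname{ri}\widetilde C$. For small $t>0$ we can write $-tp=c+q$ with $c\in\widetilde C$ and $q\in G$. Then

$$\frac{tp+c}{1+t}=-\frac q{1+t}\in\operatorname{ri}\widetilde C\cap(Y+\mathbb Rr).$$

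For (i), take $r=0$. The first argument applies with $C$ and $Y$ in place of $\widetilde C$ and $Y^{**}$. In the converse argument $G\subset Y$, and (3.7) gives $n^{-1}B\subset C+G$. Proposition 2.2 then shows that $C$ is thick. □

Combining this with Theorem 3.1, we obtain a geometric description.

THEOREM 3.2. *A nonempty closed convex subset $C$ of a WCG space $Y$ is admissible if and only if one of the following holds:*

(a) *$C$ is thick.*

(b) *$\operatorname{bar}C$ has an interior point and, for every nonzero $r\in C^\infty$, the set $\widetilde C$ is thick and has a relative interior point in $Y+\mathbb Rr$.*

Bounded sets satisfy (b), because for them $C^\infty=\{0\}$. Whether (b) yields any further admissible sets depends on the space.

THEOREM 3.3. *Let $Y$ be WCG.*

(i) *A closed convex set that contains a half-line is admissible if and only if it is thick.*

(ii) *If $Y$ is reflexive, a nonempty closed convex set is admissible if and only if it is bounded or thick.*

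(iii) *If $Y$ is not reflexive, it contains an admissible set that is neither bounded nor thick.*

*Proof.* (i) The direction of the half-line is a nonzero $r\in C^\infty\cap Y$. Every singular sequence is weak* null and so satisfies $r(u_n)\to0$. Thus (N) holds exactly when there is no singular sequence, and Proposition 3.4(i) applies.

(ii) Bounded sets and thick sets are admissible by Theorem 3.2. Suppose that $C$ is admissible, unbounded and not thick. Then $\operatorname{bar}C$ has an interior point, so (3.5) gives a nonzero $r\in C^\infty\subset Y$. Hence $C=\widetilde C$ contains a half-line, contrary to (i).

(iii) The ball $B_{Y^*}$ is weak* sequentially compact by (W1), but it is not weakly sequentially compact. Hence there is a sequence $(h_n)$ satisfying (3.1); note that $\gamma\le1/2$. Using Goldstine's theorem and passing to a subsequence, choose inductively $y_k\in B$ such that

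$$h_n(y_k)\ge\gamma\quad(n\le k),\qquad|h_n(y_k)|\le4^{-n}\quad(n>k).$$

Define the closed convex set

$$C=\{y\in Y: h_n(y)\ge-2^{-n}\ \text{ and }\ h_n(y)\ge\gamma\|y\|-n\ \text{ for all }n\ge1\}. \tag{3.8}$$

We have $ky_k\in C$. Indeed, $h_n(ky_k)\ge\gamma k\ge\gamma\|ky_k\|$ for $n\le k$. For $n>k$ we have $h_n(ky_k)\ge-2^{-n}$, while $\gamma\|ky_k\|-n\le-1$. Since $\|ky_k\|\ge\gamma k$, the set $C$ is unbounded.

Next, $0\le\sigma_C(-h_n)\le2^{-n}$ and $\|h_n\|\ge2\gamma$. By (W2) and a diagonal choice, a subsequence of $(-h_n/\|h_n\|)$ is singular for $C$. So $C$ is not thick.

It remains to verify (N). The second family of inequalities in (3.8) shows that

$$-h_n+\gamma B_{Y^*}\subset\operatorname{bar}C\qquad(n\ge1).$$

Thus $\operatorname{bar}C$ has an interior point, and every $r\in C^\infty$ satisfies $r(h_n)\ge\gamma\|r\|$ for all $n$. In the notation of Proposition 3.1 we have $H_1\cap B\subset C$. Therefore (2.2) gives

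$$\sigma_C(u)\ge\sigma_{H_1\cap B}(u)=\operatorname{dist}(u,-\Gamma_1)\qquad(u\in Y^*).$$

If $(u_j)$ is singular, there are consequently $a^j\in l_1^+$ with $\|u_j+\sum_na^j_nh_n\|\to0$. Since $\|u_j\|=1$, we have $\liminf_j\sum_na_n^j\ge1$. Hence $\limsup_jr(u_j)\le-\gamma\|r\|$ for every $r\in C^\infty$, and (N) holds. □

*Example* 3.1. In $c_0$, take $h_n$ to be the coordinate functionals and $\gamma=1/2$. The set (3.8) becomes

$$C=\{y\in c_0: y(n)\ge\max(-2^{-n},\tfrac12\|y\|_\infty-n)\text{ for all }n\}.$$

It is unbounded, has empty interior, and contains no half-line. Nevertheless, (CL) is a valid constraint qualification whenever one of the two sets is $C$ and the other is closed.

Theorem 3.3(ii) also extends the separation theorem of [7] from Hilbert spaces to reflexive spaces.

COROLLARY 3.2. *Let $C$ be an unbounded closed convex subset of a reflexive Banach space $Y$. Then $C$ can be separated by a closed hyperplane from every nonempty closed convex set disjoint from it if and only if $C$ is thick. If $C$ is not thick, there is a translate $D$ of a closed convex cone such that $C\cap D=\emptyset$ and $C-D$ is dense in $Y$.*

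*Proof.* If $C$ is not thick, Theorems 3.3(ii) and 3.1(c) give a closed convex cone $K$ for which $C-K$ is dense and omits a point $y$. Take $D=y+K$. No nonzero functional is bounded above on $C-D$, so the two sets cannot be separated.

Now let $C$ be thick and let $D$ be disjoint from $C$. The convex set $C-D$ contains a translate of $C$, so it is thick. Either it lies in a closed hyperplane, or it has an interior point and omits zero. In both cases some nonzero continuous functional is nonpositive on it. □

Our last example shows that the WCG hypothesis cannot be omitted from Theorem 3.2 or Theorem 3.3(i). It rests on the difference between sequences and nets of normal functionals, a phenomenon studied in [9].

*Example* 3.2. Let $Y=l_\infty$, regarded as the space of continuous functions on $\beta\mathbb N$. Fix $p\in\beta\mathbb N\setminus\mathbb N$ and consider the closed convex cone

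$$C=\{y: y(t)\ge y(p)\text{ for all }t\in\beta\mathbb N\}.$$

Writing $y=(y+|y-y(p)|)-|y-y(p)|$, we see that $C-C=Y$. If $y\in C$ and $\varepsilon>0$, there is $n\in\mathbb N$ with $y(n)<y(p)+\varepsilon$, and then $y-\varepsilon e_n\notin C$. So $C$ has empty interior and is not thick. It contains the line of constants, so $\operatorname{bar}C$ has empty interior as well. Thus neither alternative of Theorem 3.2 holds.

A measure $u\in\operatorname{bar}C$ has total mass zero and is nonpositive off $p$. Therefore $u(\{p\})=\|u\|/2$. By Grothendieck's theorem [11], every weak* null sequence in $l_\infty^*$ is weakly null, so its masses at $p$ tend to zero. It follows that $C$ has no singular sequence. By Theorem 3.1, $C$ is admissible.

## REFERENCES

[1] S. ADLY, E. ERNST, AND M. THÉRA, *Well-positioned closed convex sets and well-positioned closed convex functions*, J. Global Optim., 29 (2004), pp. 337–351.

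[2] D. AMIR AND J. LINDENSTRAUSS, *The structure of weakly compact sets in Banach spaces*, Ann. of Math., 88 (1968), pp. 35–46.

[3] H. ATTOUCH AND H. BREZIS, *Duality for the sum of convex functions in general Banach spaces*, in Aspects of Mathematics and its Applications, J. A. Barroso, ed., Elsevier, Amsterdam, 1986, pp. 125–133.

[4] J. M. BORWEIN, Y. LUCET, AND B. MORDUKHOVICH, *Compactly epi-Lipschitzian convex sets and functions in normed spaces*, J. Convex Anal., 7 (2000), pp. 375–393.

[5] R. I. BOŢ, E. R. CSETNEK, AND G. WANKA, *Regularity conditions via quasi-relative interior in convex programming*, SIAM J. Optim., 19 (2008), pp. 217–233.

[6] D. V. CUONG, B. MORDUKHOVICH, N. M. NAM, AND G. SANDINE, *Fenchel–Rockafellar theorem in infinite dimensions via generalized relative interiors*, arXiv:2104.13510, 2021.

[7] E. ERNST AND M. THÉRA, *A converse to the Eidelheit theorem in real Hilbert spaces*, Bull. Sci. Math., 129 (2005), pp. 381–397.

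[8] E. ERNST AND M. THÉRA, *On the necessity of the Moreau–Rockafellar–Robinson qualification condition in Banach spaces*, Math. Program., 117 (2009), pp. 149–161.

[9] M. FABIAN AND B. S. MORDUKHOVICH, *Sequential normal compactness versus topological normal compactness in variational analysis*, Nonlinear Anal., 54 (2003), pp. 1057–1067.

[10] M. S. GOWDA AND M. TEBOULLE, *A comparison of constraint qualifications in infinite-dimensional convex programming*, SIAM J. Control Optim., 28 (1990), pp. 925–935.

[11] A. GROTHENDIECK, *Sur les applications linéaires faiblement compactes d'espaces du type C(K)*, Canad. J. Math., 5 (1953), pp. 129–173.

[12] J. HAGLER AND W. B. JOHNSON, *On Banach spaces whose dual balls are not weak\* sequentially compact*, Israel J. Math., 28 (1977), pp. 325–330.

[13] G. J. O. JAMESON, *Convex series*, Proc. Cambridge Philos. Soc., 72 (1972), pp. 37–47.

[14] E. MATOUŠKOVÁ AND C. STEGALL, *A characterization of reflexive Banach spaces*, Proc. Amer. Math. Soc., 124 (1996), pp. 1083–1090.

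[15] J. MUJICA, *Separable quotients of Banach spaces*, Rev. Mat. Univ. Complut. Madrid, 10 (1997), pp. 299–330.

[16] S. M. ROBINSON, *Regularity and stability for convex multivalued functions*, Math. Oper. Res., 1 (1976), pp. 130–143.

[17] R. T. ROCKAFELLAR, *Conjugate Duality and Optimization*, SIAM, Philadelphia, 1974.

[18] H. P. ROSENTHAL, *A characterization of Banach spaces containing $l^1$*, Proc. Nat. Acad. Sci. U.S.A., 71 (1974), pp. 2411–2413.

[19] C. ZĂLINESCU, *A comparison of constraint qualifications in infinite-dimensional convex programming revisited*, J. Austral. Math. Soc. Ser. B, 40 (1999), pp. 353–378.
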